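# Near-Tight Lower Bounds for Sparsifying Kernel Graphs via Partial Match

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel matrix on $n$ points describes a complete weighted graph. Bakshi, Indyk, Kacham, Silwal and Zhou showed how to spectrally sparsify this graph in time $\widetilde O(nd)\cdot\mathrm{poly}(1/\tau)$, where $\tau$ is the smallest kernel value, and asked for the optimal dependence on $\tau$. Their lower bound is only $n^{1+o(1)}$ whenever $\tau\ge 1/\mathrm{poly}(n)$.

We give a near-tight answer for the Gaussian, Laplacian and exponential kernels, assuming a batched form of the curse of dimensionality conjecture for partial match. For $\tau=n^{-t}$, every algorithm needs time $n^{1+t^{2+o(1)}}$ as $t\to0$, while $n^{1+O(t^2)}$ suffices. The threshold for $\widetilde O(n)$ time is $\log(1/\tau)=(\log n)^{1/2+o(1)}$.

The main ingredient is an unconditional reduction from partial match on $m$ sets in dimension $c\log m$ to inner product search with gap $c^{-1/2-o(1)}$. Under the online form of the conjecture, it also shows that $n^{1/\varepsilon^{2-o(1)}}$ preprocessing is necessary for $(1+\varepsilon)$-approximate nearest neighbor search with subpolynomial query time. Independently of the conjecture, a faster sparsifier would give satisfiability algorithms for branching programs beyond Nechiporuk's method.

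## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$, and let $k$ be the Gaussian kernel $e^{-\|x-y\|_2^2}$, the Laplacian kernel $e^{-\|x-y\|_1}$, or the exponential kernel $e^{-\|x-y\|_2}$. The kernel graph $G$ joins $i\ne j$ by an edge of weight $K_{ij}=k(x_i,x_j)$. Writing down $G$ takes quadratic time, so one would like to compute a sparse substitute directly from the points.

**Definition 1.1 (Sparsification, degree estimation and KDE).**

- An *$\varepsilon$-sparsifier* is a weighted graph $G'$ whose Laplacian satisfies $(1-\varepsilon)L_G\preceq L_{G'}\preceq(1+\varepsilon)L_G$.
- *Degree estimation* asks for all the numbers $\sum_{j\ne i}K_{ij}$, each within a factor of $2$.
- A *kernel density estimation (KDE) structure* preprocesses the points. Given $y$ with $k(x_i,y)\ge\tau$ for all $i$, it returns $\sum_i k(x_i,y)$ within a factor of $2$.

Degrees are the diagonal of the Laplacian, so a $\frac12$-sparsifier solves degree estimation.

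Bakshi et al. [BIK+23] construct a sparsifier from $\widetilde O(n/\tau^3)$ KDE queries when all weights are at least $\tau$. Building on [ACSS20], they state a lower bound of $n\cdot2^{\log(1/\tau)^{0.32}}$ under the strong exponential time hypothesis (SETH). They leave the optimal dependence on $\tau$ open for the Gaussian and Laplacian kernels. In particular, their bounds allow an almost-linear time algorithm throughout the range $\tau\ge n^{-1/3}$, which contains every $\tau$ for which their algorithm is subquadratic.

### 1.1 Our Results

We show that the overhead over linear time is governed by $\log^2(1/\tau)/\log n$.

**Parameterization 1.2.** The algorithm is given $\tau$ and is promised that all kernel values are at least $\tau$. We write $\ell=\log(1/\tau)$.

Our source of hardness is *partial match*, in its standard orthogonal vectors form. The database is a family $\mathcal B$ of $m$ subsets of $[D]$, where $D=c\log m$. A query $a\subseteq[D]$ asks whether some $b\in\mathcal B$ is disjoint from $a$.

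One can scan the database or tabulate all $2^D$ answers. The curse of dimensionality conjecture says, informally, that query time $m^{0.99}$ requires preprocessing $\exp(D^{1-o(1)})$; see [AJW25]. We use the following quantitative version.

**Hypothesis 1.3 (Curse of dimensionality).** For every $\eta\in(0,1)$ there is a $c_0$ with the following property. Let $c$ be a constant that is at least $c_0$, or let $c=\lceil\log^\theta m\rceil$ for a constant $\theta>0$. Put $Q=m^{c^{1-\eta}}=2^{D/c^\eta}$.

- *Online form.* No randomized data structure has preprocessing time $Q\cdot\mathrm{poly}(D)$ and query time $m^{c^{-\eta}}\mathrm{poly}(D)$.
- *Batched form.* No randomized algorithm answers $\lceil Q\rceil$ queries, given together, in time $Q\cdot m^{c^{-\eta}}\mathrm{poly}(D)$.

The online form forbids only query times far below the $m^{0.99}$ of the classical conjecture. The batched form strengthens the online form and is our formulation. We do not know how to derive either from SETH. For comparison, the polynomial method spends $m^{1-1/O(\log c)}$ time per batched query [AWY15].

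**Theorem 1.4 (Informal; see Theorems 5.1 and 5.4).** *Under the batched form of Hypothesis 1.3, the lower bounds in Table 1 hold for all three kernels, even for degree estimation. The upper bounds hold unconditionally for sparsification.*

| Range of $\tau$ | Lower bound | Upper bound |
|---|---|---|
| $\tau=n^{-t}$, small constant $t$ | $n^{1+t^{2+o(1)}}$ | $n^{1+O(t^2)}$ |
| $\ell=\log^\alpha n$, $\frac12<\alpha<1$ | $n\cdot2^{\log^{2\alpha-1-o(1)}n}$ | $n\cdot2^{O(\log^{2\alpha-1}n)}$ |
| $\ell\le\sqrt{\log n}$ | $n$ | $n$ |

*Table 1: Time for sparsification at constant accuracy, omitting $\mathrm{poly}(d,\log n)$ factors.*

In particular, almost-linear time is impossible at $\tau=n^{-t}$ for every $t>0$. The lower bounds apply to arbitrary algorithms, including those that use fast matrix multiplication or never make a KDE query. They are our main contribution; we include an unoptimized upper bound to show that they are near-tight. They rest on the following unconditional reduction.

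**Theorem 1.5 (Informal; see Corollary 4.6).** *Fix a small $\xi>0$. After $m^{O(c^{1-\xi})}$ preprocessing, a partial match query reduces to one inner product query, with gap $\Omega(c^{-1/2-\xi})$, on a set of $m^{O(c^{7\xi})}$ unit vectors.*

For data structures, the online form suffices.

**Theorem 1.6 (Informal; see Theorem 6.1).** *Under the online form of Hypothesis 1.3, KDE with preprocessing time $n\tau^{-s}$ needs query time $\tau^{-1/s^{1+o(1)}}$. Also, $(1+\varepsilon)$-approximate nearest neighbor search with query time $n^{o(1)}$ needs preprocessing time $n^{1/\varepsilon^{2-o(1)}}$.*

Finally, we give evidence for the same exponent $2\alpha-1$ that does not use the hypothesis.

**Theorem 1.7 (Informal; see Theorem 6.2).** *Improving the exponent $2\alpha-1$ would beat Nechiporuk-style satisfiability algorithms for branching programs of polynomially superlinear length. For example, an $\widetilde O(nd)$-time sparsifier for $\tau=1/n$ would decide satisfiability of $N$-variable programs of size $N^{2.4}$ and length $N^{1.5}$ in time $2^{N-N^{\Omega(1)}}$.*

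## 2 Technical Overview

**What the reduction must achieve.** Suppose we must decide whether a query has inner product at least $\rho_0$ with one of $2^M$ unit vectors, or at most $\rho_0-\gamma$ with all of them. A kernel sum detects this if one close point outweighs $2^M$ far ones. That requires $\ell\approx M/\gamma$.

Distributed PCPs [ARW17, Rub18] produce such gaps from partial match, but with $M/\gamma\ge D$. There are only $2^D$ distinct queries, so these reductions end at $\ell\ge\log n$. We need $\ell\ll\log n$, and a tight bound needs $\ell\approx\sqrt{D\log m}$.

**Shrinking the sets.** We first let the query reveal a small fraction of $D$ bits and prepare a separate database for each outcome. The database sets then have size $W$ only slightly above $\log m$. After replicating coordinates, a query becomes about $W$ tables of $T\approx c$ bits. A database set selects one bit from each table and asks whether all selected bits are zero.

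**Where the square root comes from.** One claimed entry of a table of size $T$ can be checked by an inner product of unit vectors with gap $T^{-1/2}$: the table is a flat vector and the claim is a basis vector. Concatenating $W$ such checks preserves the gap if a constant fraction of the claims are false. Our difficulty is that only one selected bit may be nonzero.

**Amplifying one false claim.** We extend each table to a low-degree polynomial and interpolate both the tables and the selected positions along an algebraic curve. The selected bits become values of a single function with few zeros. One false value then forces many others. The database lists every claim consistent with all selected bits being zero.

For polynomials of degree $\Delta$, our curves need a field of size about $\Delta^2$. Tabulating over this field would square the table size and lose the whole gain. We tabulate over a subfield of size $O(\Delta)$ instead, and recover each needed value by interpolation along a line.

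**From inner products to degrees.** Queries and data are vertices of the same graph, so queries contribute to each other's degrees. A random tag pushes each query away from the others, and duplicating the data makes its contribution dominant.

## 3 Further Related Works

**Remark 3.1 (Kernel graphs).** Sparsification of kernel graphs was studied in [ACSS20], and near-linear time algorithms for polynomially decaying kernels appear in [Qua21]. Shah, Silwal and Xu [SSX25] give SETH-based bounds for several kernel matrix problems, without a lower bound on the entries. Rubinstein's closest pair bound [Rub18], with an embedding such as Lemma 5.2, gives hardness at $\tau=n^{-t}$ once $t$ exceeds a large constant. It says nothing about small $t$.

The lower bound of [BIK+23] should not be read as holding for every relation between $n$ and $\tau$. At $\ell=\sqrt{\log n}$, Theorem 5.4 runs in time $\widetilde O(nd)$.

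**Remark 3.2 (Gap reductions).** Chen and Williams [CW19] proved a qualitative equivalence between partial match and approximate nearest neighbor search. The best earlier gap we know is about $c^{-2}$, due to Abboud and Ron-Zewi [AR23]. Their reduction increases the instance size only slightly, as near-quadratic lower bounds require. Ours allows a large polynomial increase in order to pass the gap $1/c$, so the two are incomparable.

**Remark 3.3 (Restricted models).** Approximate nearest neighbor search can be solved with $n^{O(1/\varepsilon^2)}$ preprocessing and $\mathrm{poly}(d,\log n)$ query time [KOR00]. Andoni, Indyk and Pătraşcu [AIP06] proved this exponent optimal for a constant number of cell probes and for decision trees. Theorem 6.1 is conditional, but covers general data structures with small polynomial query time. For partial match, the curse of dimensionality is a theorem for decision trees [Păt11].

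**Remark 3.4 (Techniques).** Lemma 4.1 adapts the sampling and covering arguments of [BFS86, CIP02, AJW25]. Lemma 4.2 is the expander batch code of [IKOS04]. Passing a curve through many query points is standard in PCPs, and algebraic geometry codes entered distributed PCPs in [Rub18]. Reading extension-field values through subfield lines is close to the multi-point decoding of [CXY20]. What is new is their combination into a reduction with a square-root gap, and the resulting lower bounds.

### 3.1 Preliminaries

Logarithms are base $2$. We write $m=2^\mu$ for an integer $\mu$, so $D=c\mu$. Randomized algorithms succeed with probability at least $9/10$; for data structures this is per query. Throughout, $v\ge10$ is a fixed integer and $\xi=1/v$. Implicit constants in the reductions may depend on $v$.

Datasets may contain repeated points, and a tiny perturbation makes them distinct without affecting the proofs. Each hard dataset uses only two coordinate values, zero and a power of two. For the upper bound we count real arithmetic and sampling at unit cost. External tools are stated in Section 7.

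## 4 Building Blocks

### 4.1 Shrinking the Database Sets

**Lemma 4.1.** *Let $\kappa\ge2$ be an integer and $W=2\kappa^3\mu$. Given $\mathcal B$, a randomized algorithm running in time $2^{3D/\kappa+\mu}\mathrm{poly}(D)$ builds at most $2^{3D/\kappa+1}$ families $\mathcal B_\lambda$. Each has at most $2^\mu$ sets, all of size at most $W$.*

*Given a query $a$, in time $\mathrm{poly}(D)$ we either report failure or find a label $\lambda$ such that $a$ has the same answer on $\mathcal B_\lambda$ as on $\mathcal B$. For each fixed $a$, failure has probability at most $2^{-\mu}$.*

*Proof.* Let $I$ consist of $\lceil D/\kappa\rceil$ independent uniform elements of $[D]$. For $J\subseteq I$, put $\mathcal B^J=\{b\in\mathcal B:b\cap J=\emptyset\}$. Start with $Z_J=\emptyset$. While some $b\in\mathcal B^J$ has $|b\setminus Z_J|>W$, add its elements to $Z_J$. The final set $Z_J$, which we store, is a union of at most $D/W$ members of $\mathcal B^J$.

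A label is a pair $(J,J')$ with $J'\subseteq Z_J$ and $|J'|\le D/\kappa^2$. The number of labels is at most $2^{\lceil D/\kappa\rceil}(e\kappa^2)^{D/\kappa^2}\le2^{3D/\kappa+1}$. Define
$$\mathcal B_{(J,J')}=\{b\setminus Z_J:\ b\in\mathcal B^J,\ b\cap J'=\emptyset\}.$$
A query $a$ takes $J=a\cap I$ and $J'=a\cap Z_J$, and fails if $J'$ is too large.

A set $b$ with $|a\cap b|>2\kappa\mu$ lies in $\mathcal B^J$ with probability at most $e^{-2\mu}$. With probability at least $1-2^{-\mu}$ no such set does. In that case $|J'|\le2\kappa\mu\cdot D/W=D/\kappa^2$.

If $a\cap b=\emptyset$, then $b$ avoids $J$ and $J'$, so $b\setminus Z_J$ is in the family and is disjoint from $a$. Conversely, suppose $b$ avoids $J'$ and $b\setminus Z_J$ avoids $a$. Then $a\cap b\subseteq b\cap J'=\emptyset$. ∎

### 4.2 One Element per Block

**Lemma 4.2.** *Let $T\ge2$ and $W\ge1$ be integers and $r=\lceil\log T\rceil+6$. Take $r$ independent uniformly random partitions of $[TW]$ into $W$ labeled blocks of size $T$. With probability at least $0.99$, every set of size at most $W$ can be matched into the $rW$ blocks, with each element assigned to a distinct block containing it.*

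*Proof.* Otherwise, by Hall's theorem, there are a set $S$ of size $s\le W$ and a collection of $s$ blocks that includes every block meeting $S$. Fix $S$ and the labels of these blocks, with $s_i$ of them in partition $i$. Put $x=s/(rW)\le1/r$. By the AM–GM inequality, the event has probability at most $\prod_i(s_i/W)^s\le x^{rs}$. The union bound for size $s$ is
$$\binom{TW}{s}\binom{rW}{s}x^{rs}\le\Big(\frac{e^2T}{r}x^{r-2}\Big)^s\le\big(e^2Tr^{1-r}\big)^s\le2000^{-s},$$
because $r^{r-1}\ge7^5T$. Summing over $s\ge1$ proves the lemma. ∎

### 4.3 A Reduction with a Square-Root Gap

**Definition 4.3 (Gap instance).** An *$(M,\gamma)$-gap instance*, for an integer $M\ge1$ and $\gamma\in(0,1]$, is a set $Y$ of at most $2^M$ unit vectors with a threshold $\rho_0\in[0,\frac12]$. A unit vector $x$ is *positive* if $\langle x,y\rangle\ge\rho_0$ for some $y\in Y$. It is *negative* if $\langle x,y\rangle\le\rho_0-\gamma$ for all $y\in Y$.

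Instances with empty $Y$ are trivial, and we ignore them.

**Theorem 4.4.** *Let $T\ge2$, and let $\mathcal B$ be a family of at most $2^\mu$ subsets of $[TW]$, each of size at most $W$. In time $2^M\mathrm{poly}(TW)$, a randomized algorithm builds an $(M,\gamma)$-gap instance in dimension $\mathrm{poly}(TW)$, where*
$$M=\mu+O(T^{4\xi}W),\qquad\gamma=\Omega(T^{-1/2-\xi}).$$
*It also builds a map $a\mapsto x(a)$ computable in time $\mathrm{poly}(TW)$. With probability at least $0.99$, the following holds for all $a\subseteq[TW]$: the vector $x(a)$ is positive if $a$ is disjoint from a member of $\mathcal B$, and negative otherwise.*

We first set up the algebra. Draw the $W'=rW$ blocks of Lemma 4.2. Let $h=\lceil(T+1)^{1/v}\rceil$, and let $q$ be the power of two in $[8vh,16vh)$. Thus $q=O(T^\xi)$. Let $\mathbb F=\mathbb F_{q^2}$, fix $\iota\in\mathbb F\setminus\mathbb F_q$, and fix $H\subseteq\mathbb F_q$ of size $h$. Identify the elements of each block with $T$ distinct points of $H^v$, leaving one point $z_*$ unused.

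Let $\Lambda_s=\prod_{s'\in\mathbb F_q\setminus\{s\}}\frac{\iota-s'}{s-s'}$. By Lagrange interpolation, every univariate polynomial $\psi$ over $\mathbb F$ of degree less than $q$ satisfies
$$\psi(\iota)=\sum_{s\in\mathbb F_q}\Lambda_s\psi(s).\tag{1}$$

Let $g$ be the least power of $q$ with $g\ge W'$, and put $R=g(q-2)\le q^2W'$. Fact 7.1 gives a function field over $\mathbb F$ of genus at most $g$ with distinct rational places
$$P_\infty,\qquad P_1,\dots,P_{W'},\qquad P'_1,\dots,P'_R.$$
Let $V=\mathcal L(3gP_\infty)$ and $V^+=\mathcal L(3gvhP_\infty)$. We use two properties.

- **Interpolation.** Since $3g-W'\ge2g$, Riemann–Roch shows that evaluation at $P_1,\dots,P_{W'}$ maps $V$ onto $\mathbb F^{W'}$. Fix $e_j\in V$ with $e_j(P_j)=1$ and $e_j(P_{j'})=0$ for $j'\ne j$.
- **Distance.** A product of at most $vh$ members of $V$ lies in $V^+$. A nonzero member of $V^+$ has at most $3gvh\le R/2$ zeros.

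> **Algorithm 4.5 (Gap Reduction).**
>
> **Input:** The family $\mathcal B$ and a query $a$.
>
> **Operation:** Coordinates are indexed by $[R]\times\mathbb F_q\times\mathbb F_q^v\times\mathbb F$.
>
> 1. For each block $j$, let $p_j$ be the $v$-variate polynomial of individual degrees less than $h$ that equals $1$ at the points representing elements of $a$, and $0$ on the rest of $H^v$. For $i\in[R]$, put $f_i=\sum_je_j(P'_i)\,p_j$.
> 2. Let $x(a)$ be the normalized indicator vector of
> $$\{(i,s,u,f_i(u)):\ i\in[R],\ s\in\mathbb F_q,\ u\in\mathbb F_q^v\}.$$
> 3. Match each $b\in\mathcal B$ into the blocks, discarding $b$ if this is impossible. Let $z_j\in H^v$ represent the element matched to block $j$, with $z_j=z_*$ if there is none. Put $\zeta=\sum_je_jz_j\in V^v$. Write $\zeta(P'_i)=u_i+\iota u'_i$ with $u_i,u'_i\in\mathbb F_q^v$.
> 4. Call $w\in\mathbb F^{[R]\times\mathbb F_q}$ a *claim* if some $F_w\in V^+$ vanishes at every $P_j$ and satisfies $F_w(P'_i)=\sum_s\Lambda_sw_{i,s}$ for all $i$.
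> 5. For each $b$ and each claim $w$, let $y(b,w)$ be the normalized indicator vector of
> $$\{(i,s,u_i+su'_i,w_{i,s}):\ i\in[R],\ s\in\mathbb F_q\}.$$
>
> **Output:** The vector $x(a)$, the set $Y$ of all $y(b,w)$, and $\rho_0=q^{-v/2}$.

Steps 1 and 2 do not depend on $\mathcal B$, and Steps 3 to 5 do not depend on $a$.

*Proof of Theorem 4.4.* Assume the event of Lemma 4.2, so that no set is discarded. Fix $a$ and $b$. They are disjoint exactly when $p_j(z_j)=0$ for all $j$. Consider the function
$$F=\sum_je_j\cdot p_j(\zeta).$$
Each $p_j$ has total degree at most $v(h-1)$, so $F\in V^+$. By the choice of the $e_j$, we have $F(P_j)=p_j(z_j)$. The polynomial $s\mapsto f_i(u_i+su'_i)$ has degree less than $q$, so (1) gives
$$F(P'_i)=f_i(u_i+\iota u'_i)=\sum_{s\in\mathbb F_q}\Lambda_s\,f_i(u_i+su'_i).\tag{2}$$

Call $(i,s)$ *correct* for $w$ if $w_{i,s}=f_i(u_i+su'_i)$. The supports of $x(a)$ and $y(b,w)$ have sizes $Rq^{v+1}$ and $Rq$, and they share one coordinate for each correct pair. Hence
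$$\langle x(a),y(b,w)\rangle=q^{-v/2}\cdot\frac{\#\{\text{correct pairs}\}}{Rq}.$$

Suppose $a\cap b=\emptyset$. Then $F$ vanishes at every $P_j$. By (2), the array $w$ whose entries are all correct is a claim, with $F_w=F$. It gives inner product $\rho_0$.

Suppose $a\cap b\ne\emptyset$, and let $w$ be any claim. Then $F-F_w$ is a nonzero member of $V^+$, so it is nonzero at $R/2$ or more of the places $P'_i$. By (2), each such $i$ has an incorrect pair $(i,s)$. The inner product is therefore at most $\rho_0(1-\frac1{2q})$. We may take
$$\gamma=\tfrac12q^{-v/2-1}=\Omega(T^{-1/2-\xi}).$$

The logarithm of the number of arrays $w$ is
$$2Rq\log q\le2q^3rW\log q=O(T^{4\xi}W),$$
which gives the bound on $M$. Given the generator matrices of Fact 7.1, finding the values of the $e_j$ and testing whether $w$ is a claim are linear algebra problems of size $\mathrm{poly}(TW)$. The remaining steps also take polynomial time per vector. ∎

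### 4.4 The Full Reduction

**Corollary 4.6.** *Let $c\ge2$ and $\mu\ge7$ be integers. In time $2^{O(c^{1-\xi}\mu)}$, a partial match database can be turned into $2^{O(c^{1-\xi}\mu)}$ gap instances in dimension $\mathrm{poly}(D)$, with*
$$M=O(c^{7\xi}\mu),\qquad\gamma=\Omega(c^{-1/2-\xi}).$$
*In time $\mathrm{poly}(D)$, a query $a$ is assigned one instance and one vector $x(a)$. For each fixed $a$, with probability at least $0.98$, this vector is positive if the answer is yes and negative if it is no.*

*Proof.* Apply Lemma 4.1 with $\kappa=\lceil c^\xi\rceil$, so that $W=O(c^{3\xi}\mu)$. Then apply Theorem 4.4 to each family with $T=c$, noting that $D\le TW$. Queries that fail are assigned to an arbitrary instance. ∎

## 5 Kernel Graph Applications

### 5.1 Hardness of Spectral Sparsification

**Theorem 5.1 (Lower Bound under Parameterization 1.2).** *Assume the batched form of Hypothesis 1.3, and fix one of the three kernels. The following hold for degree estimation, and hence for computing a $\frac12$-sparsifier.*

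*(a) For every $\delta\in(0,1)$ there is a $t_0>0$ such that, for every constant $t\in(0,t_0]$, no algorithm handles $\tau=n^{-t}$ in time $n^{1+t^{2+\delta}}\mathrm{poly}(d,\log n)$.*

*(b) For $\frac12<\alpha\le1$ and $0\le\rho<2\alpha-1$, no algorithm handles $\ell=\log^\alpha n$ in time $n\,2^{\log^\rho n}\mathrm{poly}(d,\log n)$.*

We need two lemmas. The first places a gap instance and its queries in a single kernel graph.

**Lemma 5.2.** *Take an $(M,\gamma)$-gap instance in dimension $d_0$, a power of two $n\ge2^{M+1}$, and $n/2$ query vectors. In time $n\cdot\mathrm{poly}(d_0,1/\gamma,\log n)$ we can construct $n$ points in dimension $O(\gamma^{-2}\log n)$ whose kernel values are all at least $2^{-O(M/\gamma)}$.*

*With probability at least $0.99$, factor-$2$ degree estimates correctly classify every positive and every negative query. The same holds for factor-$2$ KDE estimates over $n/2$ of the points, and these points do not depend on the queries.*

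*Proof.* Put $\nu=\gamma/10$ and $d'=\lceil10\nu^{-2}\log n\rceil$. Let $\chi(x)\in\{0,1\}^{d'}$ record the signs of the inner products of $x$ with $d'$ independent standard Gaussian vectors. Each bit of $\chi(x)$ and $\chi(y)$ differs with probability $\arccos\langle x,y\rangle/\pi$ [Cha02].

Let $p=\arccos(\rho_0)/\pi+\nu$, so that $p+\nu<1$. We have $|\arccos'|\ge1$ and $\gamma/\pi\ge3\nu$. By Hoeffding's inequality, except with probability $2n^2e^{-2\nu^2d'}$, all queries $x$ and all $y\in Y$ satisfy
$$\langle x,y\rangle\ge\rho_0\ \Rightarrow\ \|\chi(x)-\chi(y)\|_1\le pd',$$
$$\langle x,y\rangle\le\rho_0-\gamma\ \Rightarrow\ \|\chi(x)-\chi(y)\|_1\ge(p+\nu)d'.$$

Give each query an independent *tag*, made of $4d'$ groups of four bits with a single uniformly placed $1$ in each group. Two tags differ in $3d'$ groups in expectation. Except with probability $n^2e^{-d'/8}$, all pairs of tags differ in at least $2.5d'$ groups, and so are at Hamming distance at least $5d'$. The two failure probabilities sum to less than $0.01$.

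The *query points* are $(\chi(x),\text{tag})$. The $n/2$ *data points* are $(\chi(y),0)$, obtained by cycling through $Y$, so each $y$ appears at least $n2^{-M-1}$ times. All points lie in $\{0,1\}^{17d'}$. Put
$$H_0=(4+p)d',\qquad H_1=(4+p+\nu)d'<5d'.$$
A positive query is within Hamming distance $H_0$ of all copies of some data point. A negative query is at distance at least $H_1$ from every other point, including the other queries.

Now scale all points by a power of two. Points at Hamming distance $z$ then have kernel value $2^{-\varphi(z)}$. Here $\varphi(z)=Az$ for the Gaussian and Laplacian kernels, and $\varphi(z)=A\sqrt z$ for the exponential kernel. Doubling the scale multiplies $A$ by $2$ or $4$, so we can arrange
$$M+4\le\varphi(H_1)-\varphi(H_0)\le4(M+4).$$
In both cases $\varphi'(z)\ge\varphi(17d')/(34d')$ on $(0,17d']$. It follows that $\varphi(17d')\le136(M+4)/\nu$. This bounds all kernel values from below, whatever the random choices.

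Let $B=n2^{-\varphi(H_1)}$. A negative query has degree at most $B$. A positive query receives at least $n2^{-M-1-\varphi(H_0)}\ge8B$ from the data points alone. Comparing the estimate with $3B$ separates the two cases. ∎

**Lemma 5.3.** *Let $c$ and $\mu$ be sufficiently large in terms of $v$, and put*
$$n=2^{\lceil c^{1-\xi}\mu\rceil},\qquad\ell=c^{1/2+9\xi}\mu.$$
*Suppose degree estimation with these parameters takes time $nE\cdot\mathrm{poly}(d,\log n)$, where $E\ge1$. Then $Q=\lceil m^{c^{1-\xi/2}}\rceil$ partial match queries can be answered in time $QE\cdot\mathrm{poly}(D)$.*

*Proof.* Apply Corollary 4.6. Its running time and its number of instances are at most $n^C$, where $C$ depends only on $v$. For large $c$ we have
$$Q\ge n^{C+1},\qquad n\ge2^{M+1},\qquad O(M/\gamma)=O(c^{1/2+8\xi}\mu)\le\ell.$$

Group the queries by instance. Cut each group into chunks of size $n/2$, padding its last chunk with repetitions. There are at most $2Q/n+n^C=O(Q/n)$ chunks. Answer each chunk using Lemma 5.2 and the assumed algorithm, in total time $QE\cdot\mathrm{poly}(D)$.

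Each query is answered correctly with probability at least $0.98-0.01-0.1>0.8$. Repeat the whole procedure $O(\log Q)$ times and take a majority vote for each query. ∎

*Proof of Theorem 5.1.* In each part, we show that the assumed algorithm covers the parameters of Lemma 5.3 with $\log E\le c^{-\xi/2}\mu$. This contradicts the hypothesis with $\eta=\xi/2$.

(a) Choose $\xi\le\delta/100$ and $c=\lceil t^{-1/(1/2-10\xi)}\rceil$. Taking $t_0$ small makes $c$ as large as needed. We have
$$\frac{\ell}{\log n}\le c^{-1/2+10\xi}\le t\le2c^{-1/2+10\xi},$$
so the algorithm applies. For large $c$, its overhead satisfies
$$\log E=t^{2+\delta}\log n\le16\,c^{-\delta/2+29\xi}\mu\le16\,c^{-21\xi}\mu\le c^{-\xi/2}\mu.$$

(b) Choose a rational $\theta>0$ with $\rho<\frac1{1+\theta}<2\alpha-1$, and let $c=\lceil\mu^\theta\rceil$. Then $\log n=\Theta(\mu^{1+\theta(1-\xi)})$. For large $\mu$, the two requirements $\ell\le\log^\alpha n$ and $\log^\rho n\le c^{-\xi/2}\mu$ follow from
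$$1+\theta(\tfrac12+9\xi)<\alpha\big(1+\theta(1-\xi)\big),\qquad\rho\big(1+\theta(1-\xi)\big)<1-\tfrac{\theta\xi}2.$$
Both inequalities hold at $\xi=0$ by the choice of $\theta$. They therefore hold for sufficiently large $v$. ∎

### 5.2 A Nearly Matching Algorithm

The following algorithm combines table lookup on short sketches, as in [KOR00], with effective resistance sampling.

**Theorem 5.4.** *For each of the three kernels, an $\varepsilon$-sparsifier with $O(n\log n/\varepsilon^2)$ edges can be computed in time $\widetilde O(nd/\varepsilon^2)\cdot2^{O(\ell^2/\log n)}$.*

*Proof.* We may assume $\ell\ge1$.

*A random proxy graph.* The kernel $k^{1/\ell}$ is $k$ at a different bandwidth. Draw $\omega$ from its spectral distribution, which is Gaussian, product Cauchy or multivariate Cauchy. Draw $\phi$ uniformly from $[0,2\pi]$. Independently for each $i$, round $\cos(\langle\omega,x_i\rangle+\phi)$ to a sign with the same mean. By the random feature identity [RR07], the product of the signs of $i\ne j$ has expectation
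$$r_{ij}=\tfrac12K_{ij}^{1/\ell}\in[\tfrac14,\tfrac12].$$

Repeat this $b=\lceil\frac12\log n\rceil$ times. Let $\hat r_{ij}$ be the average product, clipped to $[\frac14,\frac12]$, and put $\tilde K_{ij}=(2\hat r_{ij})^\ell$. Then $|\ln(\tilde K_{ij}/K_{ij})|\le4\ell|\hat r_{ij}-r_{ij}|$.

Let $\Gamma=e^{2+8\ell^2/b}$. Fact 7.2 gives
$$\mathbb E\tilde K_{ij}\le2e^{8\ell^2/b}K_{ij}\le\Gamma K_{ij}.$$
By Chebyshev's inequality, $|\hat r_{ij}-r_{ij}|\le2/\sqrt b$ with probability at least $\frac34$. In that case $\tilde K_{ij}\ge e^{-8\ell/\sqrt b}K_{ij}\ge K_{ij}/\Gamma$.

Let $\tilde L$ be the Laplacian of the proxy weights. The effective resistance in $G$ is $R_{ij}=\max_f(f_i-f_j)^2/f^\top L_Gf$, over nonconstant $f$, and $\tilde R_{ij}$ is defined likewise. For the maximizing $f$, Markov's inequality gives $f^\top\tilde Lf\le4\Gamma f^\top L_Gf$ with probability at least $\frac34$. Hence, for each pair, with probability at least $\frac12$,
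$$\tilde K_{ij}\tilde R_{ij}\ge K_{ij}R_{ij}/(4\Gamma^2).\tag{3}$$

*Sampling from the proxy.* The sign vectors divide the points into at most $2\sqrt n$ classes. For $i\in A$ and $j\in B$, the weight $\tilde K_{ij}=\tilde K_{AB}$ depends only on the classes. Put $\delta_A=\sum_B|B|\tilde K_{AB}$, and let $\bar f_A$ be the mean of $f$ on $A$. Then
$$f^\top\tilde Lf=\sum_A\delta_A\sum_{i\in A}(f_i-\bar f_A)^2+\sum_{A<B}|A||B|\tilde K_{AB}(\bar f_A-\bar f_B)^2.$$
Write $f_i-f_j=(f_i-\bar f_A)+(\bar f_A-\bar f_B)+(\bar f_B-f_j)$. Cauchy–Schwarz gives
$$\tilde K_{ij}\tilde R_{ij}\le\pi_{ij}+\pi_{ji},\qquad\text{where }\ \pi_{ij}=\frac{\tilde K_{AB}}{\delta_A}+\frac1{|A||B|}.$$
The sum of $\pi$ over $[n]^2$ is at most $n+4n$. Since $\pi$ is constant on each of at most $4n$ class pairs, we can evaluate it and sample from it in time $\widetilde O(1)$ after $\widetilde O(n)$ preprocessing.

*The sparsifier.* Build $O(\log n)$ independent proxies. With probability $0.99$, every pair satisfies (3) in at least one of them. The uniform mixture of their normalized distributions $\pi$ then draws $\{i,j\}$ with probability $\Omega(K_{ij}R_{ij}/(n\Gamma^2\log n))$. By Fact 7.3, $O(n\Gamma^2\log^2n/\varepsilon^2)$ draws give an $\frac\varepsilon3$-sparsifier, and each draw costs one kernel evaluation. Sparsifying this graph again with [SS11] gives the stated number of edges. ∎

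## 6 Further Applications

### 6.1 Density Estimation and Nearest Neighbor Search

**Theorem 6.1.** *Assume the online form of Hypothesis 1.3, and fix $\delta\in(0,1)$. The following hold even if all running times may be multiplied by $\mathrm{poly}(d,\log n)$.*

*(a) For each of the three kernels and every sufficiently large constant $s$, no KDE structure has preprocessing time $n\tau^{-s}$ and query time $\tau^{-1/s^{1+\delta}}$.*

*(b) For every sufficiently small constant $\varepsilon>0$, no Euclidean $(1+\varepsilon)$-approximate nearest neighbor structure has preprocessing time $n^{1/\varepsilon^{2-\delta}}$ and query time $n^{\varepsilon^\delta}$.*

*Proof.* Take $\xi\le\delta/100$, and build one structure for each instance of Corollary 4.6. We show that each has preprocessing time $2^{O(c^{1-\xi}\mu)}$ and query time $2^{O(c^{-\xi}\mu)}\mathrm{poly}(D)$. A constant number of repetitions restores the success probability. For large $c$, this contradicts the hypothesis with $\eta=\xi/2$.

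(a) Put $c=\lceil s^{1/(1/2-10\xi)}\rceil$. Use the data points of Lemma 5.2 with $n=2^{M+1}$, and take $\ell=c^{1/2+9\xi}\mu$. Then $s\ell\le c^{1-\xi}\mu$ and $\ell/s^{1+\delta}=O(c^{-\delta/2+29\xi}\mu)$, as required.

(b) Put $c=\lfloor\varepsilon^{-1/(1/2+2\xi)}\rfloor$. For large $c$ we have $\varepsilon\le c^{-1/2-2\xi}\le\gamma/3$. A positive query has a neighbor at squared distance at most $2-2\rho_0$. For a negative query, all squared distances are at least $2-2\rho_0+2\gamma$. The ratio is at least $1+\gamma>(1+\varepsilon)^2$, so an approximate nearest neighbor decides the query.

With $n\le2^M$, the logarithms of the preprocessing and query bounds are
$$M/\varepsilon^{2-\delta}=O(c^{1-\delta/2+11\xi}\mu),\qquad\varepsilon^\delta M=O(c^{-\delta/2+7\xi}\mu),$$
as required. ∎

### 6.2 Satisfiability of Branching Programs

A deterministic branching program is a directed acyclic graph with a source, an accepting sink and a rejecting sink. Every inner node reads a variable and has one outgoing edge for each value. The *size* is the number of nodes. The *length* is the largest number of reads made on any input.

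**Theorem 6.2.** *Let $0<\alpha\le1$, $0\le\rho<\omega$ and $1\le\beta<\sigma$ be constants with*
$$\omega+\frac{\sigma+\beta}2<1+\alpha.$$
*Suppose that, for one of the three kernels, degree estimation with $\ell=\log^\alpha n$ takes time $n\,2^{\log^\rho n}\mathrm{poly}(d,\log n)$. Then satisfiability of $N$-variable branching programs of size $N^\sigma$ and length $N^\beta$ can be decided in randomized time $2^{N-\Omega(N^\omega)}$.*

*Proof.* The conditions imply $\omega<1$. Take $g=\lfloor N/w\rfloor$ disjoint groups of $w=\lceil N^\omega\rceil$ variables. Fewer than $g/3$ groups label more than $S=3N^\sigma/g$ nodes. On a fixed satisfying input, fewer than $g/3$ groups are read more than $\Lambda=3N^\beta/g$ times. It therefore suffices to solve the following problem for each group $J$ labeling at most $S$ nodes: is there an accepted input whose path visits at most $\Lambda$ nodes labeled by $J$?

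An assignment $z$ to the variables outside $J$ determines a table of $O(S\log N)$ bits. For the source, and for each edge leaving a $J$-node, the table names the first $J$-node or sink reached. Let $a_z$ contain the pair $(i,1-\mathrm{bit}_i)$ for every position $i$ of this table.

Now fix an assignment to $J$ and a sequence of at most $\Lambda$ $J$-nodes followed by the accepting sink. The computation follows this sequence exactly when $O(\Lambda\log N)$ table bits take prescribed values. Let $b$ consist of the pairs (position, prescribed value). Then the computation follows the sequence exactly when $a_z\cap b=\emptyset$.

These sets $b$ form a family of size $2^{O(W)}$ that satisfies the conditions of Theorem 4.4, with
$$W=O(N^{\omega+\beta-1}\log N),\qquad T=O(N^{\sigma-\beta}).$$
For sufficiently small $\xi$, the resulting gap instance has
$$M\le M/\gamma=O(T^{1/2+5\xi}W)=o(N^\alpha).$$
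Apply Lemma 5.2 to all $2^{N-w}$ queries $x(a_z)$, with $n=2^{N-w+1}$. For large $N$ we have $n\ge2^{M+1}$ and $\ell\le\log^\alpha n$. The assumed algorithm therefore answers all queries in time $2^{N-w+N^\rho}\mathrm{poly}(N)$, with probability at least $0.88$. Repeating $O(\log N)$ times for each group and taking majorities completes the proof. ∎

**Remark 6.3.** Nechiporuk-style algorithms store the answer for every possible table (see [CKK+15]). They save a factor of $2^{\widetilde\Theta(N^{2-\sigma})}$, and nothing once $\sigma\ge2$.

If $\rho<2\alpha-1$, Theorem 6.2 applies with $\sigma=2-\rho$, with $\beta$ slightly above $1$, and with $\omega$ slightly above $\rho$. It then gives $\omega>2-\sigma$. If $\rho=0$ and $\alpha>\frac12$, it allows $\sigma>2$. We know of no published algorithm with these guarantees. The example in Theorem 1.7 is $\alpha=1$, $\rho=0$, $\sigma=2.4$, $\beta=1.5$ and $\omega=0.04$.

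## 7 Auxiliary Results

**Fact 7.1 ([GS96, SAK+01]).** *Let $q$ be a power of two and let $g\ge q$ be a power of $q$. There is a function field over $\mathbb F_{q^2}$ of genus at most $g$, with a rational place $P_\infty$ and $g(q-1)$ further rational places. Let $\mathcal L(jP_\infty)$ denote the space of functions with a pole of order at most $j$ at $P_\infty$ and no other pole. For $j<g(q-1)$, a generator matrix for the evaluations of $\mathcal L(jP_\infty)$ at those places can be computed in time $\mathrm{poly}(gq)$.*

**Fact 7.2 (Hoeffding).** *Let $\bar X$ be the average of $b$ independent random variables, each lying in an interval of length $\Delta$. Then, for all real $\lambda$ and all $\nu>0$,*
$$\mathbb E\,e^{\lambda(\bar X-\mathbb E\bar X)}\le e^{\lambda^2\Delta^2/(8b)},\qquad\Pr[\bar X-\mathbb E\bar X\ge\nu]\le e^{-2b\nu^2/\Delta^2}.$$

**Fact 7.3 ([SS11]; see also [BIK+23, Section 5.1]).** *In a connected $n$-vertex graph with weights $w_e$ and effective resistances $R_e$, suppose a draw returns edge $e$ with probability $p_e\ge\phi\,w_eR_e/n$. A draw may also return no edge. Make $s=O(n\log n/(\phi\varepsilon^2))$ independent draws, with a sufficiently large constant, and add weight $w_e/(sp_e)$ for each draw of $e$. The result is an $\varepsilon$-sparsifier with probability at least $0.99$.*
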